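# The Benefit of Asynchrony in Universal Classification with Empirically Observed Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential binary classification, the testing sequence and the two training sequences are usually sampled in lockstep. Li and Wang characterized the optimal type-II error exponent of such tests under universality constraints on the expected stopping time and the type-I exponent. We ask what changes when each sequence has its own clock and keeps the same expected sample budget. For composite hypothesis testing with full-support distributions on finite alphabets, we determine the optimal type-II exponent at each alternative, for every assignment of sequences to clocks. When no sequence has fixed length, we determine all achievable pairs of exponent functions. No continuity assumption is needed. Any gain over lockstep sampling comes from randomizing the decision and dividing each budget between the two decisions.

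For classification under a constant type-I constraint, one explicit test is never worse than the optimal lockstep test and is strictly better at every pair where improvement is possible. The ratio of the optimal exponents is unbounded over the problem parameters. A fully sequential lockstep test can always recover the loss by doubling its budget, and the factor two is sharp. Finally, for some parameters no asynchronous test is optimal for all distributions at once.

## I. Introduction

In classification with empirically observed statistics, a testing sequence $X$ is drawn from one of two unknown distributions $P_0,P_1$. These are seen only through training sequences $T_0,T_1$. The type-I error exponent must be at least a prescribed $\lambda(P_0,P_1)$ for every pair, and the type-II exponent is to be maximized [2]–[4].

Li and Wang [1] studied how the optimum depends on which sequences are observed sequentially. The best of their setups is Fully-Sequential, where the three sequences grow in the ratio $1:\alpha:\beta$ until a common stopping time of mean at most $n$. Its optimal exponent is $\min\{R,\kappa\}$. Here $R$ is a Rényi divergence, and $\kappa$ is caused by alternatives that lie too close to the null hypothesis for the type-I constraint to allow reliable detection.

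This setup imposes two restrictions: the expected lengths are at most $n,\alpha n,\beta n$, and the sequences advance together. **Does the second restriction cost anything once the first is imposed?** One might expect not. Budget cannot be transferred between sequences, and a lockstep test already spends all three budgets.

We show that it does cost something, because the two decisions need different evidence. Under a constant constraint, deciding $1$ requires evidence that $X$ and $T_0$ differ, and $T_1$ supplies none. Deciding $0$ requires evidence against the alternatives, and for this $T_1$ can replace $X$. When the data resemble an alternative close to the null, a test can toss a coin. On heads it samples $X$ and $T_0$ in order to decide $1$. On tails it samples $T_1$ and $T_0$ in order to decide $0$. Each branch then spends the budget that the other does not need.

Our main contribution is that such splitting of budgets describes the optimal performance exactly (Theorems 1 and 2). For classification under a constant constraint $\lambda$, this has four consequences.

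1. The optimal exponent is obtained from the lockstep formula by replacing a maximum of sums with a sum of maxima (Theorem 3). It is strictly larger exactly when $0<\kappa<R$, and one test improves on all such pairs simultaneously (Theorem 4).
2. Let $\lambda$ approach the value at which the type-II exponent vanishes. For a symmetric binary pair in the interior of the model and $\alpha=\beta=1$, the fixed-length, lockstep and asynchronous exponents tend to the ratio $1:\frac43:4$. For large $\alpha$ the gain is arbitrarily large (Proposition 3).
3. Separate clocks are worth at most a doubling of the Fully-Sequential budget, and this bound is sharp (Corollary 1 and Proposition 4).
4. A universally optimal test, which exists under a constant constraint in all four setups of [1], need not exist with separate clocks (Proposition 5).

### A. Related works

The closest work is [1]. We adopt its formulation, its sets $\Gamma_0$ and $\Omega$, and its device of continuing to time $n^2$ on atypical data. Other studies of sequential classification [5], [6] and of related universal problems [7], [8] also use one stopping time.

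Adaptive choice among sources goes back to Chernoff [9]; see [10] for a recent general treatment. Hsu and Wang [11] characterize the exponent region under several expected budgets, for finitely many simple hypotheses whose error probabilities all vanish. There the decision is asymptotically deterministic under every hypothesis, so our effect does not arise. Degenne and Koolen [12] allow several correct answers, which is analogous to our alternatives close to the null. They have one total budget and show that committing to one answer is optimal. With several budgets, we find that committing can be strictly suboptimal. In [13], "asynchronous" refers to making a separate decision for each stream, which is a different problem.

Our tools are classical. The converse is a change of measure applied to each decision separately, in the spirit of [12]. The test uses a short pilot stage, as in Kiefer and Sacks [14]. Stretching an expected budget by randomization is familiar from variable-length coding [15]. To our knowledge, the splitting characterization and its consequences are new.

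### B. Organization

Section II formulates the problems. Sections III and IV give the results for composite testing and for classification. Sections V and VI prove the converse and achievability, and Sections VII and VIII discuss and conclude. The remaining proofs are in the appendices.

### C. Notation

Logarithms are natural, $\mathcal P(\mathcal X)$ is the probability simplex on $\mathcal X$, and $D$ is the KL divergence. For tuples of distributions, $\|\mathbf Q-\mathbf P\|=\max_i\|Q_i-P_i\|_1$. We write $a\sim b$ if $a/b\to1$.

## II. Problem Formulation

### A. Binary Classification

Let $2\le|\mathcal X|<\infty$ and $0<\varepsilon<1/|\mathcal X|$. Let $\mathcal P_\varepsilon$ be the set of distributions with all entries at least $\varepsilon$, and let $\mathcal D_\varepsilon$ be the set of ordered pairs of distinct elements of $\mathcal P_\varepsilon$. For unknown $(P_0,P_1)\in\mathcal D_\varepsilon$ and $\theta\in\{0,1\}$, the independent sequences $X,T_0,T_1$ are i.i.d. from $P_\theta,P_0,P_1$. Their sampling rates are $1,\alpha,\beta>0$. We compare four setups.

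- **Fixed-Length:** the lengths are $n,\lceil\alpha n\rceil,\lceil\beta n\rceil$.
- **Fully-Sequential:** one clock drives all three sequences.
- **Semi-Asynchronous:** $X$ has length $n$, and $T_0,T_1$ have separate clocks.
- **Asynchronous:** each sequence has its own clock.

Each clock may run for time $n$ in expectation, as formalized next.

### B. Composite Hypothesis Testing

There are $s$ independent i.i.d. sequences on finite alphabets $\mathcal X_i$, with rates $\alpha_i>0$. The hypotheses are disjoint nonempty sets $\mathscr P_0,\mathscr P_1$ of $s$-tuples of full-support distributions. Put $\mathscr P=\mathscr P_0\cup\mathscr P_1$.

The first $\ell$ sequences, $0\le\ell<s$, have fixed lengths $\lceil\alpha_in\rceil$ and are revealed at the start. The others are partitioned into groups, each driven by a *clock*. A clock reading $k$ has revealed $\lceil\alpha_ik\rceil$ samples of each sequence $i$ in its group. At each step, using the revealed samples and private randomness, a test either advances one clock by one or stops and outputs $\hat\theta\in\{0,1\}$. The model of [1] has one clock.

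Let $\tau_i$ be the final reading of the clock of sequence $i$, with $\tau_i=n$ for $i\le\ell$. All tests must satisfy
$$\mathbb E_{\mathbf Q}[\tau_i]\le n\qquad\text{for all } i\text{ and all }\mathbf Q\in\mathscr P. \tag{1}$$
For a sequence of tests and $\mathbf P\in\mathscr P_\theta$, define
$$e_\theta(\mathbf P)=\liminf_{n\to\infty}-\tfrac1n\log\mathbb P_{\mathbf P}\{\hat\theta\ne\theta\}.$$
A pair of functions $\lambda_\theta:\mathscr P_\theta\to[0,\infty)$ is *achievable* if some sequence of tests has $e_0\ge\lambda_0$ and $e_1\ge\lambda_1$ everywhere. Given $\lambda:\mathscr P_0\to(0,\infty)$, let $e^*(\mathbf P)$ be the supremum of $e_1(\mathbf P)$ subject to $e_0\ge\lambda$ everywhere. A sequence of tests with $e_0\ge\lambda$ is *universally optimal* if it attains $e^*(\mathbf P)$ at every $\mathbf P\in\mathscr P_1$.

Classification is the case $s=3$ with $\mathscr P_\theta=\{(P_\theta,P_0,P_1):(P_0,P_1)\in\mathcal D_\varepsilon\}$. We denote the optimal exponents of the four setups by $e^*_{\rm fix}$, $e^*_{\rm seq}$, $e^*_{\rm semi}$ and $e^*_{\rm async}$.

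## III. Results for Composite Hypothesis Testing

For $t\in[0,\infty)^s$, write
$$\Delta_t(\mathbf Q,\mathbf P)=\sum_{i=1}^s t_i\alpha_iD(Q_i\|P_i),\qquad \Delta=\Delta_{\mathbf 1}.$$

**Definition 1.** A *split* is a pair $(p,t)\in[0,1]\times[0,1]^s$ such that $t_i=p$ for $i\le\ell$, and $t_i=t_j$ whenever sequences $i,j$ share a clock. It *supports* $(\lambda_0,\lambda_1)$ at $\mathbf Q$ if
$$\Delta_t(\mathbf Q,\mathbf P)\ge p\,\lambda_0(\mathbf P)\qquad\text{for all }\mathbf P\in\mathscr P_0, \tag{2}$$
$$\Delta_{\mathbf 1-t}(\mathbf Q,\mathbf P)\ge(1-p)\,\lambda_1(\mathbf P)\qquad\text{for all }\mathbf P\in\mathscr P_1. \tag{3}$$

Here $p$ represents the probability of deciding $1$ under $\mathbf Q$, and $t_i$ is the fraction of budget $i$ spent on runs that end in this decision.

**Proposition 1 (Converse).** *Suppose a sequence of tests achieves $(\lambda_0,\lambda_1)$. Let $\mathbf Q\in\mathscr P$, and let $p$ be any limit point of $\mathbb P_{\mathbf Q}\{\hat\theta=1\}$. Then some split $(p,t)$ supports $(\lambda_0,\lambda_1)$ at $\mathbf Q$.*

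A *backup rule* for $(\lambda_0,\lambda_1)$ is a sequence of decision rules that attains these exponents, still normalized by $n$, from the samples available when all clocks read $n^2$.

**Proposition 2 (Achievability).** *If $(\lambda_0,\lambda_1)$ has a backup rule and is supported by some split at every $\mathbf Q\in\mathscr P$, then it is achievable.*

When all sequences are sequential, the backup rule exists automatically.

**Theorem 1 (Achievable exponent functions).** *Let $\ell=0$. Then $(\lambda_0,\lambda_1)$ is achievable if and only if it is supported by some split at every $\mathbf Q\in\mathscr P$.*

*Proof.* By the two propositions, it suffices to construct a backup rule from the support condition. Let $\mathscr P_\theta^+=\{\mathbf P\in\mathscr P_\theta:\lambda_\theta(\mathbf P)>0\}$. If one of these sets is empty, a constant rule works.

Otherwise, take $\mathbf Q\in\mathscr P_1^+$. Condition (3) with $\mathbf P=\mathbf Q$ forces $p=1$, and then (2) gives $\Delta(\mathbf Q,\mathbf P)\ge\lambda_0(\mathbf P)$ on $\mathscr P_0$. Since $\Delta(\cdot,\mathbf P)$ is continuous, each point of $\mathscr P_0^+$ has positive distance from $\mathscr P_1^+$. The same holds with the hypotheses exchanged. The rule that selects the set $\mathscr P_\theta^+$ nearer to the empirical distributions therefore errs with probability $O(e^{-c(\mathbf P)n^2})$, with $c(\mathbf P)>0$, at each $\mathbf P\in\mathscr P_0^+\cup\mathscr P_1^+$. ∎

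Now allow any $\ell$, and fix $\lambda:\mathscr P_0\to(0,\infty)$ and $\mathbf P\in\mathscr P_1$. Following [1], let $\mathcal S(\mathbf P)$ be the set of all tuples that agree with $\mathbf P$ in the coordinates $i>\ell$, and put
$$\Gamma_0=\{\mathbf Q\in\mathscr P_1:\Delta(\mathbf Q,\mathbf P')<\lambda(\mathbf P')\text{ for some }\mathbf P'\in\mathscr P_0\},$$
$$\Omega(\mathbf P)=\{\mathbf Q\in\mathcal S(\mathbf P):\Delta(\mathbf Q,\mathbf P')<\lambda(\mathbf P')\text{ for some }\mathbf P'\in\mathscr P_0\cap\mathcal S(\mathbf P)\}.$$
For $\mathbf Q\in\Gamma_0$, the splits satisfying (2) with $\lambda_0=\lambda$ form a compact set that contains $(0,\mathbf 0)$ and excludes $p=1$. Maximizing over this set, define
$$K(\mathbf Q,\mathbf P)=\max_{(p,t)}\frac{\Delta_{\mathbf 1-t}(\mathbf Q,\mathbf P)}{1-p}\ \ge\ \Delta(\mathbf Q,\mathbf P).$$

**Theorem 2 (Optimal type-II exponent).** *For every $\ell<s$, every assignment of clocks and every $\mathbf P\in\mathscr P_1$,*
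$$e^*(\mathbf P)=\min\Big\{\inf_{\mathbf Q\in\mathscr P_0\cup\Omega(\mathbf P)}\Delta(\mathbf Q,\mathbf P),\ \inf_{\mathbf Q\in\Gamma_0}K(\mathbf Q,\mathbf P)\Big\}. \tag{4}$$
*This value is attained by a sequence of tests that may depend on $\mathbf P$.*

The proof is in Appendix A. The assignment of clocks enters (4) only through $K$.

**Corollary 1.**

*(a) With one clock, $K=\Delta$.*

*(b) Suppose a sequence of tests has $e_0\ge\lambda$, and its $e_1(\mathbf P)$ exceeds the one-clock optimum for the same $\ell$. Then for some $\mathbf Q\in\Gamma_0$, all limit points of $\mathbb P_{\mathbf Q}\{\hat\theta=1\}$ lie in $(0,1)$.*

*(c) If $\ell=0$ and $(\lambda_0,\lambda_1)$ is achievable with several clocks, then $(\lambda_0/2,\lambda_1/2)$ is achievable with one.*

*Proof.* (a) Let $t_*$ be the common value of $t_i$ for $i>\ell$. If $t_*<p$, then $\Delta_t\le p\Delta$ and $p>0$, so (2) fails at every $\mathbf Q\in\Gamma_0$. Hence $t_*\ge p$, which gives $\Delta_{\mathbf 1-t}\le(1-p)\Delta$.

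(b) By (4) and (a), some $\mathbf Q\in\Gamma_0$ has $\Delta(\mathbf Q,\mathbf P)<e_1(\mathbf P)$. In Proposition 1, condition (2) then excludes $p=1$ and condition (3) excludes $p=0$.

(c) If $(p,t)$ supports $(\lambda_0,\lambda_1)$ at $\mathbf Q$, the halved pair is supported there by $(1,\mathbf 1)$ when $p\ge\frac12$ and by $(0,\mathbf 0)$ otherwise. Apply Theorem 1. ∎

## IV. Main Results on Asynchronous Classification

Fix $P=(P_0,P_1)\in\mathcal D_\varepsilon$ and let $\mathbf P=(P_1,P_0,P_1)$. As computed in [1, Sec. IV], the contribution of $\mathscr P_0$ to (4) is the Rényi divergence
$$R=D_{\frac{\alpha}{1+\alpha}}(P_0\|P_1)=\min_{W\in\mathcal P_\varepsilon}\{D(W\|P_1)+\alpha D(W\|P_0)\}.$$
The set $\Omega(\mathbf P)$ is empty when $\ell=0$. When only $X$ has fixed length, it contributes
$$\nu=\inf\{D(W\|P_1):D(W\|P_0)<\lambda(P_0,P_1)\}.$$
Theorem 2 thus determines $e^*_{\rm async}$ and $e^*_{\rm semi}$ for every constraint function. From now on **$\lambda>0$ is a constant**, as in [2], [3], unless stated otherwise.

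For $Q=(Q_0,Q_1)$ and $a>0$, the generalized Jensen–Shannon divergence is
$$J_a(Q)=\min_V\{D(Q_1\|V)+aD(Q_0\|V)\},$$
with unique minimizer $V_a(Q)=(aQ_0+Q_1)/(1+a)$. It is convex in $Q$, with gradient $(a\log(Q_0/V_a),\log(Q_1/V_a))$. For $Q_0\ne Q_1$, we have $\partial_aJ_a=D(Q_0\|V_a)>0$, and $J_a/a$ is strictly decreasing in $a$.

The tuple $(Q_1,Q_0,Q_1)\in\mathscr P_1$ belongs to $\Gamma_0$ exactly when $Q$ belongs to $\Gamma=\{Q\in\mathcal D_\varepsilon:J_\alpha(Q)<\lambda\}$. By convexity, the closure of $\Gamma$ is $\bar\Gamma=\{Q\in\mathcal P_\varepsilon^2:J_\alpha(Q)\le\lambda\}$. Put
$$f_{A,B}(Q)=A\,D(Q_1\|P_1)+B\,\alpha D(Q_0\|P_0).$$
The known optima [1, Thm. 1 and Prop. 5] are
$$e^*_{\rm fix}=\min_{\bar\Gamma}f_{1,1},\qquad e^*_{\rm seq}=\min\{R,\kappa\},\qquad\kappa=\min_{\bar\Gamma}f_{1+\beta,1}. \tag{5}$$

**Theorem 3 (Asynchronous).** *Let $\lambda$ be constant and $E>0$. Then $e^*_{\rm async}(P)\ge E$ if and only if $E\le R$ and $\Psi_E\ge1$ for all $Q_0,Q_1,V\in\mathcal P_\varepsilon$, where*
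$$\Psi_E=\max\Big\{\frac{D(Q_1\|V)}{\lambda},\frac{D(Q_1\|P_1)}{E}\Big\}+\alpha\max\Big\{\frac{D(Q_0\|V)}{\lambda},\frac{D(Q_0\|P_0)}{E}\Big\}+\beta\,\frac{D(Q_1\|P_1)}{E}.$$

Since $\Psi_E$ is jointly convex, the condition can be checked by one convex program. For comparison, $\kappa\ge E$ holds if and only if, for all such triples,
$$\max\Big\{\frac{D(Q_1\|V)+\alpha D(Q_0\|V)}{\lambda},\ \frac{f_{1+\beta,1}(Q)}{E}\Big\}\ge1 .$$
With separate clocks, the maximum is taken for each sequence before summing.

**Theorem 4 (Simultaneous improvement).** *For every constant $\lambda$, there is one sequence of Asynchronous tests with $e_0\ge\lambda$ such that $e_1(P)\ge e^*_{\rm seq}(P)$ for all $P\in\mathcal D_\varepsilon$, with strict inequality whenever $0<\kappa<R$. At all other pairs, $e^*_{\rm async}=e^*_{\rm seq}$.*

### A. Proof of Theorem 3

Apply Theorem 1 with $\lambda_0\equiv\lambda$, $\lambda_1(\mathbf P)=E$, and $\lambda_1=0$ elsewhere. At points of $\mathscr P_0$, condition (2) forces $p=0$, and $t=\mathbf 0$ is then best. Support at all these points is therefore equivalent to $E\le R$.

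Now consider $(Q_1,Q_0,Q_1)\in\mathscr P_1$. The null tuples are $(V,V,P_1')$, and $P_1'$ can approach $Q_1$. Hence (2) is equivalent to
$$p\lambda\le\min_{V\in\mathcal P_\varepsilon}\{t_1D(Q_1\|V)+t_2\alpha D(Q_0\|V)\}. \tag{6}$$
For $t_1,t_2>0$, the right side equals $t_1J_{\alpha t_2/t_1}(Q)$. Condition (3) reads
$$(1-p)E\le\big(1-t_1+\beta(1-t_3)\big)D(Q_1\|P_1)+(1-t_2)\alpha D(Q_0\|P_0). \tag{7}$$
Divide (6) by $\lambda$ and (7) by $E$. A suitable $p\in[0,1]$ exists exactly when the two right sides sum to at least $1$. Before minimization over $V$, this sum is continuous, affine in $t$ and convex in $V$. By the minimax theorem, its max–min over $t\in[0,1]^3$ and $V\in\mathcal P_\varepsilon$ equals its min–max, which is $\min_V\Psi_E$. The condition extends from $\mathcal D_\varepsilon$ to $\mathcal P_\varepsilon^2$ by continuity. ∎

### B. Proof of Theorem 4

We first turn a family of splits into a test. For a split with $p<1$, put
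$$A=\frac{1-t_1+\beta(1-t_3)}{1-p},\qquad B=\frac{1-t_2}{1-p}. \tag{8}$$

**Lemma 1.** *Assign to every $Q\in\Gamma$ a split satisfying (6), with weights $A(Q),B(Q)$. In the Asynchronous setup, one sequence of tests has $e_0\ge\lambda$ and*
$$e_1(P)\ge\min\Big\{R,\ \inf_{Q\in\Gamma}f_{A(Q),B(Q)}(Q)\Big\}\qquad\text{for all }P\in\mathcal D_\varepsilon.$$
*The same holds in the Semi-Asynchronous setup with $\nu$ included in the minimum.*

*Proof.* Use $(0,\mathbf 0)$ on $\mathscr P_0$, the assigned splits on $\Gamma_0$, and $(1,\mathbf 1)$ on $\mathscr P_1\setminus\Gamma_0$. These support the stated exponents, so Theorem 1 gives the first claim.

For the second, Proposition 2 requires a backup rule. Decide $1$ when $D(\hat P_X\|\hat P_{T_0})>\lambda$. Outside an event of probability $O(e^{-cn^{3/2}})$, we have $\|\hat P_{T_0}-P_0\|_1\le n^{-1/4}$, and the statistic is uniformly within $o(1)$ of $D(\hat P_X\|P_0)$. The method of types gives exponents at least $\lambda$ and $\min\{D(W\|P_1):D(W\|P_0)\le\lambda\}=\nu$. ∎

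For $Q\in\bar\Gamma$, consider
$$t=\Big(1,\frac1{1+\beta},0\Big),\qquad p=\frac{J_{\alpha/(1+\beta)}(Q)}{\lambda}<1 .$$
This is the coin toss described in the introduction. It satisfies (6), and its weights are
$$(A,B)=\rho(Q)\,(1+\beta,1),\qquad \rho(Q)=\frac{\beta}{(1+\beta)(1-p)} .$$
Use this split where $\rho>1$, and use $(0,\mathbf 0)$ elsewhere in $\Gamma$. Lemma 1 gives
$$e_1(P)\ge\min\{R,\hat\kappa\},\qquad\hat\kappa=\min_{Q\in\bar\Gamma}\ \max\{1,\rho(Q)\}\,f_{1+\beta,1}(Q)\ \ge\ \kappa,$$
where the minimum exists by continuity and compactness.

Suppose $\kappa>0$, and let $Q\in\bar\Gamma$. If $J_\alpha(Q)<\lambda$, a small move toward $P$ stays in $\bar\Gamma$ and strictly lowers $f_{1+\beta,1}$, so $f_{1+\beta,1}(Q)>\kappa$. If $J_\alpha(Q)=\lambda$, strict monotonicity of $J_a/a$ gives $p>1/(1+\beta)$, so $\rho(Q)>1$. Hence $\hat\kappa>\kappa$, which proves the strict improvement when $0<\kappa<R$.

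If $\kappa\ge R$, both optima equal $R$. If $\kappa=0$, then $J_\alpha(P)\le\lambda$. Given $E>0$, take $V=V_\alpha(P)$ and $Q_1=P_1$, and move $Q_0$ slightly from $P_0$ toward $V$. Then $\Psi_E=[D(P_1\|V)+\alpha D(Q_0\|V)]/\lambda<1$. By Theorem 3, $e^*_{\rm async}=0$. ∎

### C. Comparison

#### 1) Constant constraint

The following three propositions are proved in Appendix B. The first measures the gain near the threshold $\lambda^*=J_\alpha(P)$ at which the type-II exponent vanishes. With $V=V_\alpha(P)$, put
$$\sigma_j^2=\mathrm{Var}_{P_j}\Big[\log\frac{P_j}{V}\Big]>0,\qquad\omega=\frac{\alpha D(P_0\|V)}{\lambda^*}\in(0,1).$$

**Proposition 3.** *Fix $\alpha,\beta$ and a pair $P\in\mathcal D_\varepsilon$ whose entries all exceed $\varepsilon$. As the constant $\lambda$ increases to $\lambda^*$, each optimal exponent is asymptotic to $(\lambda^*-\lambda)^2/(2\Sigma)$, with $\Sigma$ as follows.*

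| Setup | $\Sigma$ |
|---|---|
| Fixed-Length | $\sigma_1^2+\alpha\sigma_0^2$ |
| Fully-Sequential | $\sigma_1^2/(1+\beta)+\alpha\sigma_0^2$ |
| Semi-Asynchronous | $\alpha\sigma_0^2$ |
| Asynchronous | $\omega\,\alpha\sigma_0^2$ |

*The last two asymptotic values are attained by tests that do not depend on $P$.*

The first entry is the dispersion of Zhou, Tan and Motani [16]. Lockstep sequentiality reduces the term $\sigma_1^2$, while separate clocks remove it for every fixed $\beta>0$. In particular, near the threshold, a fixed-length testing sequence with separately clocked training outperforms the Fully-Sequential setup.

For $P_0=(q,1-q)$, $P_1=(1-q,q)$ and $\alpha=\beta=1$, we have $\sigma_0=\sigma_1$ and $\omega=\frac12$. The four exponents then tend to the ratio $1:\frac43:2:4$. In general, the limit of $e^*_{\rm async}/e^*_{\rm seq}$ exceeds $1/\omega$. This diverges as $\alpha\to\infty$, since $\alpha D(P_0\|V)=O(1/\alpha)$ and $\lambda^*$ increases with $\alpha$.

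Measured in samples, the gain is bounded. By Corollary 1(c), a Fully-Sequential test with budget $2n$ matches the exponents of any Asynchronous test with budget $n$. No smaller factor works in general.

**Proposition 4.** *For every $c\in(1,2)$, there are $\varepsilon,\alpha,\beta$, constants $\lambda,E>0$, and a pair $P$ on a ternary alphabet with the following property. Under the constraint $\lambda$, $e^*_{\rm async}(P)\ge E$, whereas under the constraint $\lambda/c$, $e^*_{\rm seq}(P)<E/c$.*

Different alternatives may also need incompatible splits.

**Proposition 5.** *Let $|\mathcal X|=2$ and $\varepsilon\in(0,\frac12)$. For every sufficiently large $\alpha$, there is a constant $\lambda$ such that, for every sufficiently small $\beta>0$, no sequence of Asynchronous tests is universally optimal.*

#### 2) Efficient tests

Let $\lambda$ be a constraint function that permits $e_1>0$ everywhere. Then $\Gamma_0$ is empty, since $\mathbf Q\in\Gamma_0$ would give $e^*(\mathbf Q)\le K(\mathbf Q,\mathbf Q)=0$. By (4), separating the clocks brings no gain. The Rényi exponents of [1], [6] therefore remain optimal under arbitrary adaptive sampling with the same budgets.

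## V. Proof of Proposition 1

Fix $\mathbf Q,\mathbf P\in\mathscr P$. Let $X_{i,k}$ be the $k$th sample of sequence $i$, and put
$$N_i=\lceil\alpha_i\tau_i\rceil,\qquad L=\sum_i\sum_{k\le N_i}\log\frac{Q_i(X_{i,k})}{P_i(X_{i,k})},\qquad M=L-\sum_iN_iD(Q_i\|P_i).$$
By (1), the test stops almost surely under both laws, and $e^L$ is the likelihood ratio of its transcript.

List the samples in the order in which they are revealed. Under $\mathbf Q$, each adds to $M$ a bounded term of conditional mean zero, and the expected number of terms is $O(n)$. Orthogonality of martingale increments gives $\mathbb E_{\mathbf Q}[M^2]=O(n)$, so $\mathbb E_{\mathbf Q}|M|=O(\sqrt n)$.

Let $\mathcal E$ be an event determined by the transcript, with $q=\mathbb P_{\mathbf Q}(\mathcal E)>0$. By Jensen's inequality,
$$\mathbb P_{\mathbf P}(\mathcal E)=\mathbb E_{\mathbf Q}[1_{\mathcal E}e^{-L}]\ge q\exp\big(-\mathbb E_{\mathbf Q}[L1_{\mathcal E}]/q\big).$$
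Since $q\log(1/q)\le1$, it follows that
$$q\log\frac1{\mathbb P_{\mathbf P}(\mathcal E)}\le\sum_i\mathbb E_{\mathbf Q}[\tau_i1_{\mathcal E}]\,\alpha_iD(Q_i\|P_i)+O(\sqrt n). \tag{9}$$

Choose a subsequence, independent of $\mathbf P$, along which
$$\mathbb P_{\mathbf Q}\{\hat\theta=1\}\to p,\qquad\tfrac1n\mathbb E_{\mathbf Q}\big[\tau_i1_{\{\hat\theta=1\}}\big]\to t_i\quad\text{for all }i.$$
Then $(p,t)$ is a split. Apply (9) with $\mathbf P\in\mathscr P_0$ and $\mathcal E=\{\hat\theta=1\}$, divide by $n$, and pass to the limit. This gives (2) when $p>0$, and (2) is trivial when $p=0$. By (1), $\limsup\frac1n\mathbb E_{\mathbf Q}[\tau_i1_{\{\hat\theta=0\}}]\le1-t_i$ along the same subsequence. The same argument with $\mathbf P\in\mathscr P_1$ and $\mathcal E=\{\hat\theta=0\}$ gives (3). ∎

## VI. Proof of Proposition 2

### A. Proposed Test

Fix a supporting split for each point of $\mathscr P$. Set $m=\lceil\sqrt n\rceil$, $\eta=n^{-1/5}$ and $h=1/\log n$. For small $n$ the test stops at once. For large $n$ it has three phases.

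1. **Pilot.** Advance every clock to $m$. As a deterministic function of the empirical distributions, select $\tilde{\mathbf Q}\in\mathscr P$ within distance $\eta$ of them. If there is none, go to Phase 3.
2. **Draw a decision and verify.** Let $(p,t)$ be the split of $\tilde{\mathbf Q}$. Set $j=0$ if $p<h$ and $j=1$ if $p>1-h$. Otherwise draw $j\sim\mathrm{Bernoulli}(p)$. Put $w=t/p$ if $j=1$, and $w=(\mathbf 1-t)/(1-p)$ if $j=0$. Advance the clock of each sequence $i>\ell$ to $\max\{m,\lceil(1-2h)nw_i\rceil\}$. If the empirical distributions are now within $3\eta$ of $\tilde{\mathbf Q}$, output $j$.
3. **Backup.** If no decision has been made, advance every clock to $n^2$ and apply the backup rule.

The vector $w$ is constant on each clock, satisfies $w_i\le1/h$, and has $w_i=1$ for $i\le\ell$.

### B. Performance Analysis

#### 1) Expected stopping times

Fix $\mathbf P\in\mathscr P$, and regard all sequences as infinite and drawn in advance. Let $\mathcal G$ be the event that, for every $i$ and every $N\ge\alpha_i\sqrt n$, the first $N$ samples of sequence $i$ have empirical distribution within $\eta$ of $P_i$. By Hoeffding's inequality, uniformly in $\mathbf P$,
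$$\mathbb P_{\mathbf P}(\mathcal G^c)\le\sum_i\sum_{N\ge\alpha_i\sqrt n}2^{|\mathcal X_i|}e^{-N\eta^2/2}=o(n^{-2}).$$
On $\mathcal G$, the tuple $\tilde{\mathbf Q}$ exists and is within $2\eta$ of $\mathbf P$, so the test ends in Phase 2.

Given the pilot, the mean of $w_i$ is $1$ when $j$ is drawn at random, and at most $1/(1-h)$ otherwise. Hence, for $i>\ell$,
$$\mathbb E_{\mathbf P}[\tau_i]\le m+1+\frac{1-2h}{1-h}\,n+n^2\,\mathbb P_{\mathbf P}(\mathcal G^c)\le(1-h)n+O(\sqrt n).$$
This is at most $n$ beyond a threshold that does not depend on $\mathbf P$, so (1) holds.

#### 2) Error exponents

Fix $\mathbf P\in\mathscr P_\theta$. Errors in Phase 3 are errors of the backup rule, so their exponent is at least $\lambda_\theta(\mathbf P)$.

For Phase 2, fix a possible value of $\tilde{\mathbf Q}$ at which $j=1-\theta$ can occur, and let $w$ be the corresponding vector. By (2) or (3), $\Delta_w(\tilde{\mathbf Q},\mathbf P)\ge\lambda_\theta(\mathbf P)$. Verification uses deterministic lengths $N_i$ with $(1-2h)n\alpha_iw_i\le N_i=O(n\log n)$.

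Since $P_i$ has full support, $|D(U\|P_i)-D(U'\|P_i)|\le C\|U-U'\|_1^{1/2}$ on the simplex, for some $C=C(\mathbf P)$. By the method of types, the probability that the empirical distributions at these lengths lie within $3\eta$ of $\tilde{\mathbf Q}$ is at most
$$\mathrm{poly}(n)\exp\Big(-(1-2h)n\big[\Delta_w(\tilde{\mathbf Q},\mathbf P)-O(\sqrt\eta/h)\big]\Big)\le e^{-n(\lambda_\theta(\mathbf P)-o(1))},$$
uniformly in $\tilde{\mathbf Q}$. There are only polynomially many possible values of $\tilde{\mathbf Q}$, so a union bound completes the proof. ∎

## VII. Discussion

### A. Regularity Assumptions

The achievability result of [1] for composite testing assumes that $\mathscr P_0$ is bounded away from the boundary and that $\lambda$ extends continuously to its closure. Its general matching theorem adds a closure condition, and [1, Sec. VII] asks which bound is loose when such conditions fail.

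By Theorem 2 and Corollary 1(a), the one-clock optimum at every $\mathbf P\in\mathscr P_1$ is
$$\inf_{\mathbf Q\in\mathscr P_0\cup\Gamma_0\cup\Omega(\mathbf P)}\Delta(\mathbf Q,\mathbf P),$$
without any of these conditions. This is the converse bound of [1, Prop. 1], which therefore cannot be improved. The attaining test depends on $\mathbf P$, and we do not claim simultaneous attainment in this generality.

### B. The Role of Randomization

Corollary 1(b) shows that adaptive sampling helps only if the decision remains random under some distribution in $\Gamma_0$. Under such a distribution, the type-I constraint already prevents the error probability from vanishing, but the budgets must still be met. The randomization costs no exponent there. Its benefit appears at other alternatives, whose dominant errors occur when their samples imitate that distribution.

## VIII. Conclusion

Lockstep sampling is a real restriction in universal sequential classification, even when each sequence keeps its expected budget. Its cost is described exactly by splitting the budgets between the two decisions. Under a constant type-I constraint, this improves the Fully-Sequential exponent wherever that exponent is positive and below the Rényi bound. Two questions remain open here: for exactly which parameters a universally optimal asynchronous test exists, and which pairs of exponent functions are achievable when some sequences have fixed length.

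## Appendix A: Proof of Theorem 2

**Converse.** Let a sequence of tests have $e_0\ge\lambda$ and $e_1(\mathbf P)\ge E$. Apply Proposition 1 with $\lambda_1(\mathbf P)=E$ and $\lambda_1=0$ elsewhere. At $\mathbf Q\in\mathscr P_0$, condition (2) forces $p=0$, so $E\le\Delta(\mathbf Q,\mathbf P)$. At $\mathbf Q\in\Gamma_0$, conditions (2) and (3) give $E\le K(\mathbf Q,\mathbf P)$.

Next let $\mathbf Q\in\Omega(\mathbf P)$, with witness $\mathbf P'\in\mathscr P_0\cap\mathcal S(\mathbf P)$. For $\mathbf U\in\{\mathbf P,\mathbf P'\}$, the law $\mathbb P_{\mathbf Q}$ is absolutely continuous with respect to $\mathbb P_{\mathbf U}$, with a density involving only the fixed-length samples. In particular, the test stops almost surely under $\mathbf Q$. The law of large numbers for the log-density gives, for each $\gamma>0$ and any events $\mathcal E_n$,
$$\mathbb P_{\mathbf U}(\mathcal E_n)\ge e^{-n(\Delta(\mathbf Q,\mathbf U)+\gamma)}\big(\mathbb P_{\mathbf Q}(\mathcal E_n)-o(1)\big).$$
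Taking $\mathbf U=\mathbf P'$ and using $\Delta(\mathbf Q,\mathbf P')<\lambda(\mathbf P')$ shows that $\mathbb P_{\mathbf Q}\{\hat\theta=1\}\to0$. Taking $\mathbf U=\mathbf P$ and $\mathcal E_n=\{\hat\theta=0\}$ then gives $E\le\Delta(\mathbf Q,\mathbf P)$.

**Achievability.** Let $E$ be the right side of (4), and define $\lambda_1$ as above. The pair $(\lambda,\lambda_1)$ is supported by $(0,\mathbf 0)$ on $\mathscr P_0$, by $(1,\mathbf 1)$ on $\mathscr P_1\setminus\Gamma_0$, and by a maximizer in the definition of $K$ on $\Gamma_0$.

For the backup rule, put $\hat{\mathbf Q}=(\hat P_1,\dots,\hat P_\ell,P_{\ell+1},\dots,P_s)$, where $\hat P_i$ is the empirical distribution of sequence $i$. Decide $1$ exactly when

- (i) $\|\hat P_i-P_i\|_1\le n^{-1/4}$ for all $i>\ell$, and
- (ii) $\hat{\mathbf Q}\notin\Omega(\mathbf P)$.

Under $\mathbf P$, condition (i) fails with probability $O(e^{-cn^{3/2}})$, and (ii) fails with probability at most $\mathrm{poly}(n)e^{-nE}$. Under $\mathbf P'\in\mathscr P_0\setminus\mathcal S(\mathbf P)$, condition (i) holds with probability $O(e^{-c(\mathbf P')n^2})$. Under $\mathbf P'\in\mathscr P_0\cap\mathcal S(\mathbf P)$, condition (ii) implies $\Delta(\hat{\mathbf Q},\mathbf P')\ge\lambda(\mathbf P')$, which has probability at most $\mathrm{poly}(n)e^{-n\lambda(\mathbf P')}$. Proposition 2 now applies. ∎

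## Appendix B: Proofs for Binary Classification

### A. Proof of Proposition 3

Let $\delta=\lambda^*-\lambda$. For constants $A\in(0,\infty]$ and $B\in(0,\infty)$, put $k(A,B)=\inf_\Gamma f_{A,B}$, where $A=\infty$ imposes $Q_1=P_1$. We first show that, as $\delta\downarrow0$,
$$k(A,B)\sim\frac{\delta^2}{2S},\qquad S=\frac{\sigma_1^2}{A}+\frac{\alpha\sigma_0^2}{B}. \tag{10}$$

Write $Q_j=P_j(1+v_j)$, where $v_j$ has mean zero under $P_j$. Let $\phi_j$ be $\log(P_j/V)$ centered under $P_j$. With norms and inner products in $L^2(P_j)$,
$$D(Q_j\|P_j)=\tfrac12\|v_j\|^2(1+o(1)),$$
$$J_\alpha(Q)=\lambda^*+\langle v_1,\phi_1\rangle+\alpha\langle v_0,\phi_0\rangle+O(\|v_0\|^2+\|v_1\|^2).$$
For any $c>1$, the choice $v_1=-c\delta\phi_1/(AS)$, $v_0=-c\delta\phi_0/(BS)$ lies in $\Gamma$ for small $\delta$ and has value asymptotic to $c^2\delta^2/(2S)$. Near-minimizers therefore have $v_j=O(\delta)$, by Pinsker's inequality. For them, the constraint and the Cauchy–Schwarz inequality give
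$$\delta^2(1-o(1))\le S\big(A\|v_1\|^2+B\alpha\|v_0\|^2\big).$$
This proves (10). Since $R>0$ does not depend on $\lambda$, the first two rows of the table follow from (5).

**Upper bounds.** Take $Q=(Q_0,P_1)\in\Gamma$ asymptotically attaining $k(\infty,1)$, so that $Q\to P$. Let $g_1=D(P_1\|V_\alpha(Q))$ and $g_0=\alpha D(Q_0\|V_\alpha(Q))$. Then $g_0+g_1<\lambda$, and (6) implies $p\lambda\le t_1g_1+t_2g_0$.

It follows that $(1-p)\lambda\ge(1-t_2)g_0$, so the weight in (8) satisfies $B\le\lambda/g_0\to1/\omega$. In the Semi-Asynchronous setup, $t_1=p$, so $t_2g_0\ge p(\lambda-g_1)\ge pg_0$ and $B\le1$. Since $Q_1=P_1$, Theorem 2 gives
$$e^*_{\rm async}\le(1+o(1))\,k(\infty,1)/\omega,\qquad e^*_{\rm semi}\le(1+o(1))\,k(\infty,1).$$

**Lower bounds.** For $Q\in\Gamma$, let $u=(1-J_\alpha(Q)/\lambda)^{1/3}\in(0,1)$. The splits below do not depend on $P$. Limits are taken as $(Q,\lambda)\to(P,\lambda^*)$ with $Q\in\Gamma$, so that $u\to0$.

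In the Asynchronous setup, take $t=(1,1-u,0)$ and $p=J_{(1-u)\alpha}(Q)/\lambda$, which satisfy (6). Monotonicity of $J_a/a$ gives $p\ge(1-u)(1-u^3)\ge1-2u$. Hence $A\ge\beta/(2u)$ and $B\ge\frac12$ throughout $\Gamma$. The formula for $\partial_aJ_a$ gives $1-p=u^3+u(\omega+o(1))$, so $A\to\infty$ and $B\to1/\omega$.

In the Semi-Asynchronous setup, take
$$p=t_1=1-u,\qquad t_2=(1-u)(1+u^2),\qquad t_3=0$$
whenever $J_{(1+u^2)\alpha}(Q)\ge\lambda$, which is exactly (6). Otherwise take $(0,\mathbf 0)$. The first split has $A=1+\beta/u$ and $B=1-u+u^2\ge\frac34$. It applies near the limit, because
$$J_{(1+u^2)\alpha}(Q)=\lambda(1-u^3)+u^2\lambda^*(\omega+o(1))>\lambda .$$
Hence $A\to\infty$ and $B\to1$.

In either setup, fix $0<A_0<\infty$ and a positive $B_0$ below the limit of $B$. For small $\delta$, we have $A\ge A_0$ and $B\ge B_0$ at all points of $\Gamma$ in a fixed neighborhood of $P$. Outside this neighborhood, $f_{A,B}$ is bounded below by a positive constant. So are $R$ and $\nu$, the latter because $\lambda^*<D(P_1\|P_0)$. Lemma 1 therefore gives $e_1(P)\ge k(A_0,B_0)$ for small $\delta$. Apply (10), and let $A_0$ and $B_0$ approach their limits. ∎

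### B. Proof of Proposition 4

Choose $\beta$ with $c(1+\beta)<2\beta$, and let
$$P_0=(\tfrac12,\tfrac12-\varepsilon,\varepsilon),\qquad P_1=(\tfrac12,\varepsilon,\tfrac12-\varepsilon).$$
The minimum of $D(W\|P_0)+D(W\|P_1)$ is $H=-2\log\sum_x\sqrt{P_0(x)P_1(x)}\le2\log2$. It is attained at $W\propto\sqrt{P_0P_1}$, which lies in $\mathcal P_\varepsilon$. By symmetry, both divergences equal $H/2$ there.

Choose $\varepsilon$ so small that $D(P_0\|P_1)>\beta H$. Then choose $\lambda$ and $E$ with
$$\frac{c(1+\beta)}{2\beta}H<\lambda<H,\qquad E=\beta\lambda .$$

Let $\alpha\to\infty$. If $\Psi_E<1$ at some triple, its middle term and Pinsker's inequality give $\|V-P_0\|_1=O(\alpha^{-1/2})$. The other two terms then give
$$\Psi_E\ge\frac{D(Q_1\|V)+D(Q_1\|P_1)}{\lambda}\ge\frac{H-O(\alpha^{-1/2})}{\lambda}>1,$$
a contradiction for large $\alpha$. Also $R\to D(P_0\|P_1)>E$. By Theorem 3, $e^*_{\rm async}(P)\ge E$ for large $\alpha$.

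On the other hand, $J_\alpha(P_0,W)\le D(W\|P_0)=H/2<\lambda/c$. Under the constraint $\lambda/c$, formula (5) therefore gives $e^*_{\rm seq}(P)\le(1+\beta)H/2<E/c$. ∎

### C. Proof of Proposition 5

We construct two alternatives that can each be improved, but not both at once.

**Construction.** Let $F_z=(e^z,e^{-z})/(2\cosh z)$, and fix $y>0$ with $F_{2y}\in\mathcal P_\varepsilon$. Put
$$Q_1^*=F_0,\qquad V^*=F_y,\qquad Q_0^*=V^*+(V^*-Q_1^*)/\alpha.$$
For large $\alpha$, we have $V^*=V_\alpha(Q^*)$ and $Q_0^*=F_{y+z}$, where $z\downarrow0$ as $\alpha\to\infty$. For $r\in\{\frac12,2\}$, define $P_j^{(r)}\propto(Q_j^*)^{1+r}(V^*)^{-r}$. Thus $P_1^{(r)}=F_{-ry}$ and $P_0^{(r)}=F_{y+(1+r)z}$, and $P^{(r)}\in\mathcal D_\varepsilon$ for large $\alpha$. Moreover,
$$a_r:=\frac{D(Q_1^*\|P_1^{(r)})}{D(Q_1^*\|V^*)}=\frac{\log\cosh ry}{\log\cosh y},\qquad b_r:=\frac{D(Q_0^*\|P_0^{(r)})}{D(Q_0^*\|V^*)}\to r^2\quad(\alpha\to\infty).$$
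The function $y^{-2}\log\cosh y$ is strictly decreasing on $(0,\infty)$. Hence $a_{1/2}>b_{1/2}$ and $a_2<b_2$ for all large $\alpha$. Fix such an $\alpha$, and set
$$\lambda=J_\alpha(Q^*),\qquad E_r=D(Q_1^*\|P_1^{(r)})+\alpha D(Q_0^*\|P_0^{(r)}).$$

For $Z=(Q_0,Q_1,V)\in\mathcal P_\varepsilon^3$, define vectors in $\mathbb R^2$ by
$$\xi(Z)=\frac{\big(D(Q_1\|V),\ \alpha D(Q_0\|V)\big)}{\lambda},\qquad\zeta^{(r)}(Z)=\frac{\big(D(Q_1\|P_1^{(r)}),\ \alpha D(Q_0\|P_0^{(r)})\big)}{E_r}.$$
At $Z^*=(Q_0^*,Q_1^*,V^*)$, each vector has coordinate sum $1$, and the inequalities above give $\zeta_1^{(1/2)}>\xi_1>\zeta_1^{(2)}$. So there is $\pi\in(0,1)$ with
$$\xi(Z^*)=\pi\zeta^{(1/2)}(Z^*)+(1-\pi)\zeta^{(2)}(Z^*). \tag{11}$$

**Each alternative can be improved.** The strictly convex function
$$Q\mapsto rJ_\alpha(Q)+D(Q_1\|P_1^{(r)})+\alpha D(Q_0\|P_0^{(r)})$$
is stationary at $Q^*$, by the definition of $P^{(r)}$. Hence $Z^*$ is the only triple at which both $\xi$ and $\zeta^{(r)}$ have coordinate sum at most $1$. At $Z^*$ the two vectors differ. Therefore $\sum_j\max\{\xi_j,\zeta_j^{(r)}\}>1$ at every triple.

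By compactness, there is $c>1$, independent of $\beta$, such that $\sum_j\max\{\xi_j,\zeta_j^{(r)}/c\}\ge1$ for all $Z$ and both $r$. This gives $\Psi_{cE_r}\ge1$ for the pair $P^{(r)}$. Taking $Z=(W,W,W)$ gives $R\ge cE_r$ for that pair. By Theorem 3, $e^*_{\rm async}(P^{(r)})\ge cE_r$ for every $\beta>0$.

**Both cannot be improved this much together.** Put $\bar\zeta=(\pi\zeta^{(1/2)}+(1-\pi)\zeta^{(2)})/c$. By (11), $\bar\zeta(Z^*)=\xi(Z^*)/c$. Move $Q_0^*$ and $Q_1^*$ slightly toward $V^*$. This gives a triple $Z=(Q_0,Q_1,V^*)$, independent of $\beta$ and with $Q_0\ne Q_1$, at which both $\xi$ and $\bar\zeta$ are coordinatewise strictly below $\xi(Z^*)$. Thus $\sum_j\max\{\xi_j(Z),\bar\zeta_j(Z)\}<1$.

A universally optimal sequence of tests would attain both exponents $cE_r$. By Proposition 1, one split at $(Q_1,Q_0,Q_1)$ would satisfy (6) together with both instances of (7). Averaging the latter with weights $\pi,1-\pi$, we obtain at $Z$
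$$p\le t_1\xi_1+t_2\xi_2,\qquad1-p\le(1-t_1+\beta)\bar\zeta_1+(1-t_2)\bar\zeta_2 .$$
Adding gives $1\le\sum_j\max\{\xi_j,\bar\zeta_j\}+\beta\bar\zeta_1$, which is false for all small $\beta$. ∎
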